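\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{pstricks,pst-node}
\psset{rowsep=.3cm,colsep=.3cm,nodesep=2pt}

\title{Best Responses, Nash Equilibria, and Subgame Perfect Equilibria: Sequential Games Beyond Acyclic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In 1953, Kuhn proved that finite sequential games with real-valued payoffs have Nash equilibria. In 2007, Le Roux allowed arbitrary preferences over abstract outcomes, and proved that they are acyclic iff all finite games have Nash equilibria, iff all finite games have subgame perfect equilibria. This paper replaces acyclicity with the mere existence of best responses. A game without infinite plays has a subgame perfect equilibrium as soon as every agent has a best response to every strategy profile in every subgame; in a finite game, one is then found in polynomial time. This is the weakest sufficient condition among those that constrain each agent separately and admit all cost functions into the natural numbers. The weakest such condition for Nash equilibrium is identified too, and Le Roux's equivalence is sharpened into one that holds game by game. With infinite plays, best responses in all subgames yield a subgame perfect equilibrium if branching is finite and preferences are open. Best responses at the root yield a Nash equilibrium if payoffs are real-valued and Borel. Under analytic determinacy they also do so for analytic preferences on countable trees. This last statement is false in the constructible universe, already for two agents with three Borel criteria each.
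\end{abstract}

\emph{Abstract sequential game, cyclic preference, best response, Nash equilibrium, subgame perfect equilibrium, determinacy}

\section{Introduction}

\subsection{Sequential Games and Acyclicity}

In a sequential game, agents choose a branch of a tree step by step, with perfect information, and the branch determines an outcome. In 1953, Kuhn~\cite{Kuhn53} used backward induction to build a Nash equilibrium in every finite such game with real-valued payoffs. This equilibrium is subgame perfect in the sense that Selten~\cite{Selten65} defined in 1965. In 2007, Le Roux~\cite{LR07} gave each agent an arbitrary binary relation over the outcomes. He proved that three properties of these preferences are equivalent: they are acyclic; all finite games built on them have a Nash equilibrium; all these games have a subgame perfect equilibrium. His proof extends each preference to a linear order and then applies backward induction.

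\subsection{Later Developments}

Subsequent work has mostly enlarged the trees. In 2013, Le Roux~\cite{LR13} obtained Nash equilibria in quasi-Borel games with countably many outcomes, when preferences have no infinite ascending chains. He built on the threat argument by which Mertens and Neyman (see~\cite{Mertens87}) had obtained approximate equilibria for bounded Borel payoffs. In 2014, Le Roux and Pauly~\cite{LRP14} proved transfer theorems that give, for finite branching, Nash equilibria for upper semicontinuous payoffs and subgame perfect equilibria for continuous ones. The latter result extends that of Fudenberg and Levine~\cite{FL83}. In 2015, Le Roux~\cite{LR15} characterised the linear preferences that guarantee subgame perfect equilibria in the Hausdorff difference hierarchy. In 2021, Apt and Simon~\cite{AS21} obtained subgame perfect equilibria in well-founded trees with reverse well-ordered payoffs. In all these existence results for sequential games, preferences are acyclic.

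Other works dispense with orders. Escard\'o and Oliva~\cite{EO11}, and then Bolt, Hedges and Zahn~\cite{BHZ18}, attach a selection function to each round. Optimality then concerns one move at a time, which for general preferences does not protect against an agent who changes several of his moves together. In 2026, Bruy\`ere, Grandmont, Meunier and Raskin~\cite{BGMR26} allowed arbitrary relations over finitely many $\omega$-regular payoff classes, and determined the complexity of deciding constrained existence of equilibria.

\subsection{Contribution}

The theorem of~\cite{LR07} quantifies over all games, so one cycle in one preference makes it silent about any given game. This paper identifies what a given game requires of each agent. There are five contributions.

First, a game without infinite plays has a subgame perfect equilibrium whenever all agents have best responses in all subgames (Theorem~\ref{thm:spe}). Nothing else is assumed about preferences, branching, or the number of agents. Second, in a finite game such an equilibrium is computed in polynomial time (Theorem~\ref{thm:algo}). Third, without infinite plays the hypothesis is the weakest one that constrains agents separately and admits cost functions into $\mathbb N$; a weaker hypothesis plays the same role for Nash equilibrium (Theorems~\ref{thm:ne} and~\ref{thm:opt}). Fourth, for each single finite game, all its prunings have Nash equilibria iff they all have subgame perfect equilibria, iff no agent can run through a preference cycle while the others keep their strategies (Theorem~\ref{thm:triple}). The theorem of~\cite{LR07} follows at once.

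Fifth, infinite plays are addressed. The first result extends to finitely branching trees with open preferences (Theorem~\ref{thm:open}). Best responses at the root yield a Nash equilibrium for Borel real-valued payoffs, and for irreflexive preferences over countably many outcomes with quasi-Borel preimages (Theorem~\ref{thm:borel}). Under analytic determinacy, they yield one for all analytic preferences on countable trees (Theorem~\ref{thm:analytic}). Some such axiom is needed (Theorem~\ref{thm:L}).

Several ideas are borrowed. The proof for Nash equilibrium combines determinacy with the pasting of threats, as in~\cite{Mertens87,LR13}. In finite games these two ingredients are closely related to tightness and rectangularity, by which Gurvich characterised the normal forms of sequential games (see~\cite{Abdou98}). Deriving a property of multi-agent games from one-agent games is in the spirit of Gimbert and Zielonka~\cite{GZ05}, who did so for positional strategies in zero-sum games. The main new arguments are Lemma~\ref{lem:ext}, which takes the place of backward induction, and the auxiliary game of Theorem~\ref{thm:analytic}. Unlike those of~\cite{LR07}, the proofs have not been checked by a proof assistant. They are carried out in ZFC unless a further axiom is stated.

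\subsection{Contents}

Section~\ref{sect:why} explains informally why acyclicity is too strong. Section~\ref{sect:pre} defines games and menus and recalls determinacy. Section~\ref{sect:ce} defines the equilibria and the hypotheses on agents. Section~\ref{sect:ee} proves the main results about games without infinite plays. Section~\ref{sect:inf} turns to infinite plays.

\section{Why Acyclicity?\label{sect:why}}

This section shows that a cycle may be harmless and yet defeat the method of linear extension. The game below involves agents $a$ and $b$ and four outcomes.
\[\psmatrix
 &&&[name=r] a\\
 &[name=l] a &&&&[name=m] b\\
 [name=x] x &&[name=y] y &&[name=z] z &&[name=w] z'
 \ncline{r}{l}\ncline{r}{m}\ncline{l}{x}\ncline{l}{y}\ncline{m}{z}\ncline{m}{w}
\endpsmatrix\]
Write $x\prec_a z$ when $a$ prefers $z$ to $x$. Let the preference of $a$ consist of the four arcs of the cycle $x\prec_a z\prec_a y\prec_a z'\prec_a x$. Once the choice of $b$ is fixed, $a$ has access to three outcomes only. If $b$ chooses $z$, the only best response of $a$ is $y$. If $b$ chooses $z'$, it is $x$. So the game has a subgame perfect equilibrium for every acyclic preference of $b$.

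However, the correct choice of $a$ in the left subgame depends on the choice of $b$ in the right subgame. No ranking of $x$ and $y$ fixed in advance works in both cases. In larger games such dependencies run in both directions and involve many agents, so it is not clear that all the best responses can be made compatible.

\section{Preliminaries\label{sect:pre}}

This section fixes the notation, describes what an agent can reach on his own, and recalls the determinacy results that are used later.

\subsection{Games and Strategy Profiles}

A \emph{tree} $T$ is a non-empty prefix-closed set of finite sequences, called nodes. Its root is $\epsilon$. A node without children is a \emph{leaf}, and the other nodes are \emph{internal}. The \emph{subtree at} $\gamma$ consists of the nodes that extend $\gamma$, including $\gamma$. A \emph{play} is a maximal branch; a finite play is identified with its leaf. Let $P$ be the set of plays and $[\gamma]$ the set of plays through $\gamma$. The sets $[\gamma]$ form a basis for the topology of $P$.

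A \emph{game} consists of a tree $T$, a non-empty set of agents, an owner for each internal node, a set $O$ of outcomes, a function $v:P\to O$, and a binary relation $\prec_a$ over $O$ for each agent $a$. For plays, $p\prec_a q$ abbreviates $v(p)\prec_a v(q)$. The game is \emph{finite} if $T$ is finite, and \emph{well-founded} if all its plays are finite.

A \emph{strategy profile}, or profile, $s$ maps each internal node to one of its children. A play through an internal node $\delta$ \emph{follows $s$ at $\delta$} if it goes through $s(\delta)$. The \emph{induced play} $\pi(s,\gamma)$ is the play through $\gamma$ that follows $s$ from $\gamma$ onwards. An \emph{$a$-variant} of $s$ is a profile that agrees with $s$ at all nodes not owned by $a$.

\subsection{Menus}

The \emph{menu} of $a$ at $\gamma$ against $s$ is
\[M_a(s,\gamma):=\{\pi(t,\gamma)\mid t\mbox{ is an $a$-variant of }s\}.\]
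It consists of the plays through $\gamma$ that, from $\gamma$ onwards, follow $s$ at the nodes of the other agents. It depends only on the choices of these agents in the subtree at $\gamma$. The menus $M_a(s,\epsilon)$ are called the \emph{root menus} of $a$.

An \emph{$a$-exit} of a play $p$ is a node that is not on $p$, and whose parent is on $p$ and owned by $a$. The subtrees at distinct exits of $p$ are disjoint. The first lemma decomposes a menu along any of its plays.

\begin{lemma}\label{lem:exit}
If $p\in M_a(s,\gamma)$, then $M_a(s,\gamma)$ is the union of $\{p\}$ and of the menus $M_a(s,\delta)$, where $\delta$ ranges over the $a$-exits of $p$ that extend $\gamma$.
\end{lemma}

\begin{proof}
Let $q\ne p$ be in $M_a(s,\gamma)$. From $\gamma$ onwards both plays follow $s$ at the nodes of the other agents, so they part at a node of $a$. Thus $q$ goes through an $a$-exit $\delta$ of $p$ extending $\gamma$, and $q\in M_a(s,\delta)$. Conversely, a play in such a menu $M_a(s,\delta)$ agrees with $p$ up to a node of $a$, and afterwards follows $s$ at the nodes of the other agents. So it is in $M_a(s,\gamma)$.\qed
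\end{proof}

\subsection{Determinacy}

Agent $a$ \emph{forces} $X\subseteq P$ if there is a profile $\sigma$ such that $X$ contains every play that follows $\sigma$ at all its nodes owned by $a$. The set $X$ is \emph{determined for $a$} if $a$ forces it or some root menu of $a$ is disjoint from it. This is determinacy of the win-lose game between $a$ and the coalition of the others.

The \emph{quasi-Borel} sets form the least class that contains the open sets and is closed under complement, countable union, and union of families whose members lie in pairwise disjoint open sets. Martin~\cite{Martin90} proved that games with quasi-Borel winning sets are determined, for arbitrary sets of moves. Leaves and non-alternating ownership make no difference, since inserting forced moves does not change the space of plays. In a well-founded tree all sets of plays are open, so they are determined already by~\cite{GS53}.

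Agents who can each force a set can force all these sets together.

\begin{lemma}\label{lem:force}
For each agent $a$, let $X_a\subseteq P$ be determined for $a$ and meet every root menu of $a$. Then $\bigcap_a X_a\neq\emptyset$.
\end{lemma}

\begin{proof}
Each $a$ forces $X_a$ by some profile $\sigma^a$. Let $s$ agree with $\sigma^a$ at the nodes of $a$, for every $a$. Then $\pi(s,\epsilon)$ is in every $X_a$.\qed
\end{proof}

\section{Concepts of Equilibrium\label{sect:ce}}

This section defines the two equilibria and three conditions on a single agent. Two lemmas follow, both valid for arbitrary trees.

A play $p$ is \emph{$a$-maximal} in $M\subseteq P$ if $p\in M$ and no $q\in M$ satisfies $p\prec_a q$. Agent $a$ is \emph{happy} with $s$ at $\gamma$ if $\pi(s,\gamma)$ is $a$-maximal in $M_a(s,\gamma)$. A profile is a \emph{Nash equilibrium} if all agents are happy with it at the root. It is a \emph{subgame perfect equilibrium} if all agents are happy with it at all nodes, leaves included. For finite games these are the notions of~\cite{LR07}.

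\begin{definition}
Let $W_a$ be the set of plays that are $a$-maximal in at least one root menu of $a$. Agent $a$ is
\begin{itemize}
\item \emph{perfectly responsive} if every menu $M_a(s,\gamma)$ has an $a$-maximal play;
\item \emph{responsive} if every root menu of $a$ has an $a$-maximal play;
\item \emph{weakly responsive} if every root menu of $a$ meets $W_a$.
\end{itemize}
\end{definition}

So a responsive agent has a best response to every profile, and a perfectly responsive agent has one in every subgame. Each condition implies the next, and none involves the preferences of the other agents.

The next lemma says that threats against different agents never interfere.

\begin{lemma}\label{lem:glue}
A play is induced at the root by some Nash equilibrium iff it belongs to $\bigcap_a W_a$.
\end{lemma}

\begin{proof}
The condition is necessary by definition. Conversely, let $p$ be $a$-maximal in $M_a(s^a,\epsilon)$ for each $a$. Let $s$ follow $p$ along $p$, and agree with $s^a$ on the subtrees at the $a$-exits of $p$, for each $a$. Then $\pi(s,\epsilon)=p$, and $M_a(s,\epsilon)=M_a(s^a,\epsilon)$ by Lemma~\ref{lem:exit}. So every agent is happy at the root.\qed
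\end{proof}

Best responses in the various subgames can be merged into one strategy.

\begin{lemma}\label{lem:resp}
If $a$ is perfectly responsive, every profile $s$ has an $a$-variant with which $a$ is happy at all nodes.
\end{lemma}

\begin{proof}
By recursion on the length of $\gamma$, pick an $a$-maximal play $m(\gamma)$ in $M_a(s,\gamma)$, subject to one rule: if $\gamma$ has parent $\delta$ and lies on $m(\delta)$, then $m(\gamma):=m(\delta)$. The rule can be obeyed because in that case $m(\delta)\in M_a(s,\gamma)\subseteq M_a(s,\delta)$. For internal $\gamma$, let $t(\gamma)$ be the child of $\gamma$ on $m(\gamma)$. Then $t$ is an $a$-variant of $s$, so $a$ has the same menus against $t$ as against $s$. By the rule, $\pi(t,\gamma)=m(\gamma)$ for all $\gamma$.\qed
\end{proof}

\section{Existence of Equilibria\label{sect:ee}}

This section proves existence of Nash equilibria, and then of subgame perfect equilibria together with an algorithm. It goes on to show that the hypotheses are optimal and to derive the game-by-game equivalence.

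\subsection{Nash Equilibrium}

Lemma~\ref{lem:force} applied to the sets $W_a$, followed by Lemma~\ref{lem:glue}, gives the following.

\begin{theorem}\label{thm:ne}
If every agent $a$ is weakly responsive and $W_a$ is determined for $a$, the game has a Nash equilibrium. In particular, every well-founded game with weakly responsive agents has a Nash equilibrium.
\end{theorem}

\subsection{Subgame Perfect Equilibrium}

Throughout this subsection, the game is well-founded and all agents are perfectly responsive.

\subsubsection{The Informal Way:}

Backward induction keeps one equilibrium per subgame. The construction below keeps a stock of them, at most one per subgame and play. Along each play, look for the last node where the stock cannot support that play, and blame the owner of that node. The agents cannot all avoid blame, so by determinacy the opponents of some agent can make sure that he is blamed. His best response to them, completed with pieces from the stock, turns out to be an equilibrium that the stock was missing.

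\subsubsection{The Formal Way:}

Let $\gamma$ be a node on a play $p$. A \emph{witness} for $(\gamma,p)$ is a profile $w$ such that $\pi(w,\gamma)=p$ and all agents are happy with $w$ at all nodes of the subtree at $\gamma$. Perfect responsiveness at the leaves implies that every profile is a witness for $(p,p)$, for every leaf $p$. A \emph{stock} is a set of pairs $(\gamma,p)$, each given with a witness, that contains all the pairs $(p,p)$.

\begin{lemma}\label{lem:ext}
If a stock $K$ contains no pair of the form $(\epsilon,p)$, then some pair outside $K$ has a witness.
\end{lemma}

\begin{proof}
\emph{Choosing the agent.} For each play $p$, let $e(p)$ be the longest node on $p$ such that $(e(p),p)\notin K$. This node exists and is internal. Blame $p$ on its owner, and let $X_a$ be the set of plays not blamed on $a$. Then $\bigcap_a X_a=\emptyset$. By Lemma~\ref{lem:force}, there are $a$ and $t$ such that all plays of $M_a(t,\epsilon)$ are blamed on $a$. By Lemma~\ref{lem:resp}, replace $t$ with an $a$-variant with which $a$ is happy at all nodes. This does not change the menu.

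\emph{Choosing the pair.} Let $R$ be the set of nodes lying on plays of $M_a(t,\epsilon)$. If $\gamma\in R$ is owned by $a$, all its children are in $R$. If it is owned by another agent, $t(\gamma)$ is its only child in $R$. The set
\[B:=\{\gamma\in R\mid(\gamma,\pi(t,\gamma))\notin K\}\]
contains the root. By well-foundedness, some $e\in B$ has no proper extension in $B$. Let $p:=\pi(t,e)$, which belongs to $M_a(t,\epsilon)$. Each node $\gamma$ of $p$ beyond $e$ is in $R\setminus B$ and satisfies $\pi(t,\gamma)=p$. Hence $e=e(p)$, and so $a$ owns $e$. It remains to build a witness for $(e,p)$.

\emph{Building the witness.} Let $R'$ be the set of proper extensions of $e$ in $R$. Call $\eta\in R'$ a \emph{start} if its parent is $e$, or if $t$ does not choose $\eta$ at its parent. The \emph{segment} of a start $\eta$ consists of the nodes of $\pi(t,\eta)$ from $\eta$ onwards. The segments partition $R'$: a node lies in the segment of its longest prefix that is a start, and in no other. Since $\eta\notin B$, the stock provides a witness $w^\eta$ for $(\eta,\pi(t,\eta))$.

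Define a profile $u$ as follows. On $R$, and outside the subtree at $e$, let $u$ agree with $t$. Any other node has a shortest prefix $\delta$ outside $R$. The parent of $\delta$ is in $R$, extends $e$, and is not owned by $a$. Hence this parent is in $R'$, in the segment of a unique start $\eta$. Let $u$ agree with $w^\eta$ on the subtree at $\delta$.

\emph{Checking the witness.} Clearly $\pi(u,e)=p$. Let $\gamma$ extend $e$. If $\gamma\notin R$, then on the subtree at $\gamma$ the profile $u$ agrees with some $w^\eta$, where $\eta$ is a prefix of $\gamma$. So all agents are happy at $\gamma$.

Now let $\gamma\in R$. Since $u$ and $t$ agree on $R$, one has $\pi(u,\gamma)=\pi(t,\gamma)$ and $M_a(u,\gamma)=M_a(t,\gamma)$. So $a$ is happy at $\gamma$.

Let $b\ne a$, and assume first that $\gamma\ne e$. Then $\gamma$ is in the segment of a start $\eta$, and the play $q:=\pi(t,\eta)$ equals both $\pi(u,\gamma)$ and $\pi(w^\eta,\gamma)$. Every $b$-exit of $q$ extending $\gamma$ is outside $R$ and has its parent in that segment. So $u$ agrees with $w^\eta$ on the subtree at this exit. By Lemma~\ref{lem:exit}, $M_b(u,\gamma)=M_b(w^\eta,\gamma)$, and therefore $b$ is happy at $\gamma$. Finally, $b$ does not own $e$, so his menu and the induced play are the same at $e$ as at $t(e)$. Hence $b$ is happy at $e$ too.\qed
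\end{proof}

\begin{theorem}\label{thm:spe}
Every well-founded game with perfectly responsive agents has a subgame perfect equilibrium.
\end{theorem}

\begin{proof}
Form a stock from all the pairs that have a witness. By Lemma~\ref{lem:ext} it contains a pair $(\epsilon,p)$, whose witness is a subgame perfect equilibrium.\qed
\end{proof}

\begin{remark}
Binary preferences are not essential. Let each agent have an arbitrary rule $C_a$ selecting a subset of each menu, and call him happy when $\pi(s,\gamma)\in C_a(M_a(s,\gamma))$. The proof of Lemma~\ref{lem:ext} uses only the conclusion of Lemma~\ref{lem:resp} and the fact that happiness is a function of the induced play and the menu. So a well-founded game has a subgame perfect equilibrium whenever that conclusion holds for every agent.
\end{remark}

\subsection{Computation}

A finite game may have exponentially many menus. Nevertheless a stock is small, and the proof above is an efficient algorithm that needs no prior check of the hypothesis.

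\begin{theorem}\label{thm:algo}
Consider finite games with $n$ nodes and at most $n$ agents, where testing $p\prec_a q$ takes one step. Some algorithm returns, in $O(n^4)$ steps, either a subgame perfect equilibrium or a menu $M_a(s,\gamma)$ without an $a$-maximal play.
\end{theorem}

\begin{proof}
If $p\prec_a p$ for some leaf $p$ and agent $a$, return the menu of $a$ at $p$. Otherwise start from the stock of the pairs $(p,p)$, and repeat the construction of Lemma~\ref{lem:ext} until a pair $(\epsilon,p)$ appears. Each round adds a pair, so there are at most $n^2$ rounds.

In a round, assigning the blame takes $O(n^2)$ steps. So does finding $a$ and $t$, since each win-lose game on the tree is solved in linear time. Next compute the menus of $a$ against $t$ and their $a$-maximal plays, from the leaves to the root. At a node of $a$, a play that is maximal in the menu of one child is compared only with the plays in the menus of the other children. Thus two leaves are compared only at their last common node, and the total is $O(n^2)$ steps. If some menu has no maximal play, return it. Otherwise the constructions of Lemmas~\ref{lem:resp} and~\ref{lem:ext} go through, since they use the hypothesis for no other menu. They take $O(n^2)$ further steps.\qed
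\end{proof}

\subsection{Optimality}

The hypotheses of Theorems~\ref{thm:ne} and~\ref{thm:spe} are needed even against very simple opponents. Let $g$ be a well-founded game and $\tau$ a profile. A \emph{departure} of agent $b$ on a play is a node of $b$ on that play where it does not follow $\tau$. Let $g[a,\tau]$ be the game with the same tree and owners in which the outcomes are the plays, $a$ keeps his preference, and every other agent prefers the plays on which he has fewer departures.

\begin{theorem}\label{thm:opt}
Let $a$ be an agent of a well-founded game $g$.
\begin{enumerate}
\item He is perfectly responsive iff every $g[a,\tau]$ has a subgame perfect equilibrium.
\item He is weakly responsive iff every $g[a,\tau]$ has a Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
In $g[a,\tau]$ the other agents minimise natural numbers, so they are perfectly responsive. The two direct implications thus follow from Theorems~\ref{thm:spe} and~\ref{thm:ne}.

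Let $s$ be a subgame perfect equilibrium of $g[a,\tau]$. If $s(\gamma)\ne\tau(\gamma)$ at a node of some $b\ne a$, then $b$ reduces his departures by following $\tau$ from $\gamma$ onwards, which is impossible. So $s$ is an $a$-variant of $\tau$, and $\pi(s,\gamma)$ is $a$-maximal in $M_a(\tau,\gamma)$ for every $\gamma$.

Let $s$ be a Nash equilibrium of $g[a,\tau]$. Each $b\ne a$ can avoid departures altogether, so he has none on $\pi(s,\epsilon)$. This play is therefore in $M_a(\tau,\epsilon)$, and it is in $W_a$ since $a$ is happy.\qed
\end{proof}

To spell out the consequence, fix a well-founded tree and its owners. Allow each agent some class of relations over plays, which includes those given by cost functions into $\mathbb N$. Then every combination of allowed preferences has a subgame perfect equilibrium iff every allowed preference makes its agent perfectly responsive. The same holds for Nash equilibrium and weak responsiveness. Of course, one particular combination may have an equilibrium without meeting these conditions.

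\subsection{The Triple Equivalence, Game by Game}

A \emph{pruning} of a well-founded game is obtained by keeping a non-empty set of plays and the nodes on them, with the same owners, outcomes and preferences.

\begin{theorem}\label{thm:triple}
For every well-founded game $g$, the following are equivalent.
\begin{enumerate}
\item No root menu of any agent $a$ contains an infinite sequence $p_0\prec_a p_1\prec_a\cdots$, repetitions being allowed. (For finite $g$, this says that $\prec_a$ is acyclic on each root menu of $a$.)
\item Every pruning of $g$ has a Nash equilibrium.
\item Every pruning of $g$ has a subgame perfect equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1, and consider a menu of $a$ at a node $\gamma$ of a pruning. Redirect the profile towards $\gamma$ at the proper prefixes of $\gamma$, and extend it arbitrarily to $g$. This shows that the menu is included in a root menu of $a$ in $g$, so it has an $a$-maximal play. Theorem~\ref{thm:spe} now gives 3, which implies 2.

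If 1 fails, prune $g$ to the plays $p_i$. Since they lie in one root menu of $a$, each remaining node of another agent has a single child. So the only root menu of $a$ is $\{p_0,p_1,\dots\}$, which has no $a$-maximal play. Thus 2 fails.\qed
\end{proof}

In particular, long cycles are harmless in games where the agents have few options. The theorem of~\cite{LR07} is the case of the next statement where every $k_a$ is infinite.

\begin{corollary}\label{cor:short}
Fix agents, outcomes and preferences, and let $k_a\in\{1,2,\dots,\infty\}$ for each $a$. Consider the finite games in which each root menu of each agent $a$ yields at most $k_a$ distinct outcomes. All of them have a Nash equilibrium iff all of them have a subgame perfect equilibrium, iff no $\prec_a$ has a cycle of length at most $k_a$.
\end{corollary}

\begin{proof}
A cycle within a root menu of $a$ yields a cycle of distinct outcomes, of length at most $k_a$. So without such cycles Theorem~\ref{thm:triple} applies. Conversely, given such a cycle, the game where $a$ picks one of its outcomes in a single move belongs to the class and has no Nash equilibrium.\qed
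\end{proof}

\subsection{Examples}

\subsubsection{Committees:}

Let each agent $a$ be a finite committee whose members have linear preferences, and let $k_a$ be finite. Put $x\prec_a y$ when more than a fraction $1-1/k_a$ of the members prefer $y$ to $x$. This relation may be cyclic. By a classical count (see~\cite{Greenberg79}), it has no cycle of length at most $k_a$, because some member would approve of all its steps. So the games of Corollary~\ref{cor:short} have subgame perfect equilibria.

\subsubsection{Weak Responsiveness:}

Let $a$ either take $x$ or pass the move to $b$, who takes $y$ or $z$. Let the only preferences be $x\prec_a y$, $y\prec_a x$ and $z\prec_b y$. The menu $\{x,y\}$ has no $a$-maximal play, but it meets $W_a$ because $x$ is $a$-maximal in $\{x,z\}$. So $a$ is weakly responsive without being responsive. There is a Nash equilibrium, where $a$ takes $x$ and $b$ would take $z$, but no subgame perfect equilibrium.

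\section{Infinite Plays\label{sect:inf}}

This section drops well-foundedness. It gives one existence result for subgame perfect equilibrium and two for Nash equilibrium, and then a set-theoretic limitation.

\subsection{Open Preferences}

The next result follows from Theorem~\ref{thm:spe} by truncation and compactness, in the manner of~\cite{FL83,LRP14}.

\begin{theorem}\label{thm:open}
Let the tree be finitely branching, and let each $\prec_a$ be open as a subset of $P\times P$. If all agents are perfectly responsive, there is a subgame perfect equilibrium.
\end{theorem}

\begin{proof}
Let $p|n$ be the node of length $n$ on $p$, or the leaf of $p$ if $p$ is shorter. Cut the tree at length $n$. For leaves $\ell,\ell'$ of this finite tree, put $\ell\prec_a^n\ell'$ if $p\prec_a q$ for all $p\in[\ell]$ and $q\in[\ell']$. Each menu of $a$ in the finite game has the form $\{p|n : p\in M\}$ for some menu $M$ of $a$ in the original game. If $p$ is $a$-maximal in $M$, then $p|n$ is maximal in it for $\prec_a^n$. So the finite game has a subgame perfect equilibrium $s_n$ by Theorem~\ref{thm:spe}. Extend $s_n$ arbitrarily to $T$. Some subsequence converges pointwise to a profile $s$.

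Suppose that $p:=\pi(s,\gamma)\prec_a q$ for some $q\in M_a(s,\gamma)$. By openness, $[p|m]\times[q|m]$ is included in $\prec_a$ for some $m\ge|\gamma|$. Take $n\geq m$ such that $s_n$ agrees with $s$ at all nodes shorter than $m$. In the $n$-th finite game, the leaf induced by $s_n$ from $\gamma$ extends $p|m$, and the menu of $a$ at $\gamma$ contains a leaf extending $q|m$. So $a$ is not happy with $s_n$ at $\gamma$, a contradiction.\qed
\end{proof}

Openness cannot simply be removed. A game adapted from Solan and Vieille~\cite{SV03}, with binary choices, two agents, three outcomes and linear preferences, has no subgame perfect equilibrium (see~\cite{LR15}). Its agents are perfectly responsive.

\subsection{The Quasi-Borel Case}

Call $Z\subseteq O$ an \emph{$a$-upper set} if $x\in Z$ and $\{y\mid x'\prec_a y\}\subseteq\{y\mid x\prec_a y\}$ together imply $x'\in Z$. Intersections of $a$-upper sets are $a$-upper sets. Measurability of these sets is enough to make $W_a$ determined.

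\begin{theorem}\label{thm:borel}
For each agent $a$, assume that $\prec_a$ is irreflexive, that $v^{-1}(Z)$ is quasi-Borel for every $a$-upper set $Z$, and that $a$ is weakly responsive. Then the game has a Nash equilibrium. In particular, a game with responsive agents has a Nash equilibrium in each of the following cases.
\begin{enumerate}
\item Preferences are irreflexive, $O$ is countable, and each $v^{-1}(x)$ is quasi-Borel.
\item Each agent maximises a Borel function from $P$ to $\mathbb R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $a$. For each node $\delta$, let
\[Z_\delta:=\{x\in O\mid\exists s\ \forall q\in M_a(s,\delta),\ \neg(x\prec_a v(q))\}.\]
This is an $a$-upper set. By Lemma~\ref{lem:exit} and irreflexivity, $p\in W_a$ iff $v(p)\in Z_\delta$ for every $a$-exit $\delta$ of $p$, because profiles can be chosen independently on the subtrees at these exits.

If the parent of a node $\gamma$ is owned by $a$, let $Y_\gamma$ be the intersection of the $Z_\delta$ over the other children $\delta$ of that parent, an empty intersection being $O$. For all other nodes let $Y_\gamma:=O$. Each $Y_\gamma$ is an $a$-upper set, and
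\[P\setminus W_a=\bigcup_{n\in\mathbb N}\ \bigcup_{|\gamma|=n}\big([\gamma]\setminus v^{-1}(Y_\gamma)\big).\]
For fixed $n$ the sets $[\gamma]$ are open and disjoint. So $W_a$ is quasi-Borel, and Theorem~\ref{thm:ne} applies.

In case 1, all preimages under $v$ are quasi-Borel. In case 2, outcomes are tuples of payoffs, and the preimage of an $a$-upper set is the preimage of an upward closed subset of $\mathbb R$ under the payoff function of $a$.\qed
\end{proof}

Case 1 extends the quasi-Borel theorem of~\cite{LR13}, since a preference without infinite ascending chains is irreflexive and makes its agent responsive. Case 2 extends the result of~\cite{LRP14} on upper semicontinuous payoffs, since menus are compact when branching is finite.

\subsection{General Case}

For Borel preferences the sets $W_a$ need not be Borel, and their definition involves an existential quantifier over profiles. The next proof removes this quantifier by letting the agent announce the profile while he plays. \emph{Analytic determinacy} states that all win-lose games on $\mathbb N$ with analytic winning sets, or equivalently with coanalytic ones, are determined. It holds if there is a measurable cardinal~\cite{Martin70}.

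\begin{theorem}\label{thm:analytic}
Assume analytic determinacy. Let the tree be countable, and let each $\prec_a$ be analytic as a subset of $P\times P$. If all agents are responsive, there is a Nash equilibrium.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:ne}, one may assume that the root is internal, and it suffices to show that each agent $a$ forces $W_a$. List all internal nodes as $\gamma_0,\gamma_1,\dots$ with $|\gamma_k|\le k$, repeating the root as often as needed.

Two players I and II build a play $p$ in rounds $k=0,1,\dots$ In round $k$, if the current node is internal, it is first extended by one move. This move is made by I if $a$ owns the node, and by II otherwise. Then, in any case, I announces a child of $\gamma_k$. The first announcement made for each node defines a profile $t$. Player I wins if $p$ is $a$-maximal in $M_a(t,\epsilon)$. The pair $(p,t)$ depends continuously on the run, and the relation $q\in M_a(t,\epsilon)$ is closed in $(q,t)$. So the winning set is coanalytic, and one of the players has a winning strategy.

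Let $\theta$ be any strategy of II. Define a profile $t$ by recursion on the length $k$ of an internal node $\gamma$. If $a$ owns $\gamma$, let $t(\gamma)$ be any child. Otherwise consider the position at the start of round $k$ where the current node is $\gamma$ and the announcements have been $t(\gamma_0),\dots,t(\gamma_{k-1})$. These are already defined, since $|\gamma_j|\le j<k$. Let $t(\gamma)$ be the move of $\theta$ in this position.

Since $a$ is responsive, $M_a(t,\epsilon)$ has an $a$-maximal play $p$. Let I move along $p$ and announce $t(\gamma_k)$ in each round $k$. By induction on the rounds, $\theta$ answers according to $t$, hence along $p$. So I beats $\theta$.

Therefore I has a winning strategy. Agent $a$ can use it in the original game while keeping the announcements to himself. Every resulting play is $a$-maximal in some root menu, so $a$ forces $W_a$.\qed
\end{proof}

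\subsection{Limitation}

A \emph{three-criteria game} gives each agent a Borel function from $P$ to $\mathbb R^3$. The agent prefers $q$ to $p$ if the vector of $q$ is at least that of $p$ in all coordinates and greater in one. Such preferences are Borel strict partial orders, so on countable trees they fall under Theorem~\ref{thm:analytic}. With a single criterion no additional axiom is needed, by Theorem~\ref{thm:borel}. This subsection shows that with three criteria the conclusion fails under the axiom of constructibility $V=L$.

Reals are elements of $2^\omega$, and $\omega_1^x$ is the least ordinal with no copy computable, or equivalently arithmetic, in $x$. Two classical facts are used. First, the reals $x$ that satisfy a fixed $\Sigma_1$ formula in $L_{\omega_1^x}[x]$ form a coanalytic set (the Spector--Gandy theorem, see~\cite{CY15}). Second, by Boolos and Putnam~\cite{BP68}, if $\alpha>\omega$ and $L_{\alpha+1}\setminus L_\alpha$ contains a real, then $L_{\alpha+1}$ contains a real coding a structure isomorphic to $(L_\alpha,\in)$.

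\begin{lemma}\label{lem:L}
If $V=L$, there are disjoint coanalytic sets $X_0,X_1\subseteq2^\omega$, each closed under Turing equivalence, such that every real is computable from a member of $X_0$ and from a member of $X_1$.
\end{lemma}

\begin{proof}
Let $r(x)$ be the ordinal $\alpha\geq\omega$ such that $x\in L_{\alpha+1}\setminus L_\alpha$. For $\beta>\omega$, the reals of $L_\beta$ are closed under join and arithmetic reducibility, so $r$ is Turing invariant. Let $X_i$ consist of the $x$ such that $r(x)<\omega_1^x$ and the ordinal $r(x)$ has parity $i$. These sets are disjoint and Turing invariant. They are coanalytic by the first fact.

Given a real $z$, take $\alpha>r(z)$ such that $L_{\alpha+1}\setminus L_\alpha$ contains a real. Let $x\in L_{\alpha+1}$ be the join of $z$ and of the code given by the second fact. Every real definable over $L_\alpha$ is arithmetic in this code. So the reals of $L_{\alpha+1}$ are exactly those arithmetic in $x$. It follows that $x\notin L_\alpha$, that is, $r(x)=\alpha$.

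The $\omega$-jump $x^{(\omega)}$ is not arithmetic in $x$. It is definable over $L_{\alpha+1}$, which contains codes for all the finite sequences $(x,x',\dots,x^{(n)})$. So $r(x^{(\omega)})=\alpha+1$. The code of $L_\alpha$ also yields a copy of $\alpha$ arithmetic in $x$, so $\alpha+1<\omega_1^x\le\omega_1^{x^{(\omega)}}$. Thus one of $x$ and $x^{(\omega)}$ is in $X_0$, the other is in $X_1$, and both compute $z$.\qed
\end{proof}

\begin{theorem}\label{thm:L}
If $V=L$, some three-criteria game on a countable tree, with two agents who are both responsive, has no Nash equilibrium.
\end{theorem}

\begin{proof}
Take $X_0,X_1$ from Lemma~\ref{lem:L}. Let $F_i\subseteq2^\omega\times\mathbb N^\omega$ be a closed set whose projection is $2^\omega\setminus X_i$, and let $h:2^\omega\to[0,1]$ be a continuous injection.

The agents are $0$ and $1$, and each has a private room. First agent $0$ may enter his room. If he declines, agent $1$ may enter his. An agent in his room makes all the remaining moves: he picks $n\in\mathbb N$, and then $(x,y)\in2^\omega\times\mathbb N^\omega$ coordinate by coordinate. If both decline, they alternately choose the bits of a real $x$, which is called a main play. The vector of agent $i$ is
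\[\begin{array}{ll}
(h(x),-h(x),0)&\mbox{for the main play }x,\\
(h(x),-h(x),n+1)\quad&\mbox{for $(n,x,y)$ in his room with }(x,y)\in F_i,\\
(2,-2,n+1)&\mbox{for $(n,x,y)$ in his room with }(x,y)\notin F_i,\\
(3,-3,0)&\mbox{for the plays in the other room.}
\end{array}\]
These functions are Borel. One such vector is preferred to another iff the first coordinates are equal and its third coordinate is greater. Three facts follow for a root menu $M$ of agent $i$.
\begin{enumerate}
\item A play of $M$ in the room of $i$ is not $i$-maximal, since $M$ then contains the whole room and $n$ can be increased.
\item A play of $M$ in the other room is $i$-maximal.
\item If $M$ contains a main play $x$, it contains the whole room of $i$. So $x$ is $i$-maximal iff there is no $y$ with $(x,y)\in F_i$, that is, iff $x\in X_i$.
\end{enumerate}
By facts 1 and 3, a Nash equilibrium would induce a main play in $X_0\cap X_1$. So there is none.

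It remains to check that agent $i$ is responsive. Fix a profile. If it tells the other agent to enter his room, fact 2 gives a maximal play. Otherwise argue as in Martin's cone theorem~\cite{Martin68}. Take $z\in X_i$ that computes the other agent's strategy for choosing the bits of a main play. Let $i$ decline his room and play the bits of $z$. The resulting main play is Turing equivalent to $z$, so it is in $X_i$, and it is $i$-maximal by fact 3.\qed
\end{proof}

Consider the statement that every three-criteria game on a countable tree with responsive agents has a Nash equilibrium. By Theorems~\ref{thm:analytic} and~\ref{thm:L}, it is independent of ZFC, provided that analytic determinacy is consistent with ZFC.

\section{Conclusion}

In games without infinite plays, the only consequence of acyclicity that equilibrium existence needs is that agents can respond optimally. Perfect responsiveness gives subgame perfect equilibria and weak responsiveness gives Nash equilibria. No weaker condition on individual agents that admits natural-number costs does the same. For a given finite game, the following three propositions are equivalent:

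\begin{itemize}
\item Each agent's preference is acyclic on each of his root menus.
\item Every pruning of the game has a Nash equilibrium.
\item Every pruning of the game has a subgame perfect equilibrium.
\end{itemize}

With infinite plays, responsiveness still gives Nash equilibria for Borel real-valued payoffs, whereas for three criteria the answer depends on the axioms of set theory. This paper leaves open the case of two criteria, and also whether the conclusion of Theorem~\ref{thm:analytic} implies analytic determinacy.

\begin{thebibliography}{99}

\bibitem{Abdou98} J.~Abdou. Rectangularity and tightness: a normal form characterization of perfect information extensive game forms. \emph{Mathematics of Operations Research} 23(3), 1998.

\bibitem{AS21} K.~R. Apt and S.~Simon. Well-founded extensive games with perfect information. \emph{TARK 2021}, EPTCS 335, 7--21.

\bibitem{BHZ18} J.~Bolt, J.~Hedges, and P.~Zahn. Sequential games and nondeterministic selection functions. arXiv:1811.06810, 2018.

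\bibitem{BP68} G.~Boolos and H.~Putnam. Degrees of unsolvability of constructible sets of integers. \emph{Journal of Symbolic Logic} 33, 1968.

\bibitem{BGMR26} V.~Bruy\`ere, C.~Grandmont, N.~Meunier, and J.-F. Raskin. Subgame perfection in graph games with $\omega$-recognizable preference relations. arXiv:2609.22906, 2026.

\bibitem{CY15} C.~T. Chong and L.~Yu. \emph{Recursion Theory: Computational Aspects of Definability}. De Gruyter, 2015.

\bibitem{EO11} M.~Escard\'o and P.~Oliva. Sequential games and optimal strategies. \emph{Proceedings of the Royal Society A} 467, 2011.

\bibitem{FL83} D.~Fudenberg and D.~Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. \emph{Journal of Economic Theory} 31, 1983.

\bibitem{GS53} D.~Gale and F.~M. Stewart. Infinite games with perfect information. \emph{Contributions to the Theory of Games II}, 1953.

\bibitem{GZ05} H.~Gimbert and W.~Zielonka. Games where you can play optimally without any memory. \emph{CONCUR 2005}, LNCS 3653.

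\bibitem{Greenberg79} J.~Greenberg. Consistent majority rules over compact sets of alternatives. \emph{Econometrica} 47, 1979.

\bibitem{Kuhn53} H.~W. Kuhn. Extensive games and the problem of information. \emph{Contributions to the Theory of Games II}, 1953.

\bibitem{LR07} S.~Le Roux. Acyclicity of preferences, Nash equilibria, and subgame perfect equilibria: a formal and constructive equivalence. arXiv:0705.3316, 2007.

\bibitem{LR13} S.~Le Roux. Infinite sequential Nash equilibrium. \emph{Logical Methods in Computer Science} 9(2), 2013.

\bibitem{LR15} S.~Le Roux. Infinite subgame perfect equilibrium in the Hausdorff difference hierarchy. \emph{TTCS 2015}, LNCS 9541, 147--163.

\bibitem{LRP14} S.~Le Roux and A.~Pauly. Equilibria in multi-player multi-outcome infinite sequential games. arXiv:1401.3325, 2014.

\bibitem{Martin68} D.~A. Martin. The axiom of determinateness and reduction principles in the analytical hierarchy. \emph{Bulletin of the American Mathematical Society} 74, 1968.

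\bibitem{Martin70} D.~A. Martin. Measurable cardinals and analytic games. \emph{Fundamenta Mathematicae} 66, 1970.

\bibitem{Martin90} D.~A. Martin. An extension of Borel determinacy. \emph{Annals of Pure and Applied Logic} 49, 279--293, 1990.

\bibitem{Mertens87} J.-F. Mertens. Repeated games. \emph{Proceedings of the International Congress of Mathematicians (Berkeley, 1986)}, 1987.

\bibitem{Selten65} R.~Selten. Spieltheoretische Behandlung eines Oligopolmodells mit Nachfragetr\"agheit. \emph{Zeitschrift f\"ur die gesamte Staatswissenschaft} 121, 1965.

\bibitem{SV03} E.~Solan and N.~Vieille. Deterministic multi-player Dynkin games. \emph{Journal of Mathematical Economics} 39, 2003.

\end{thebibliography}

\end{document}
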